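# Weighted Substring Cover with Three or More Factors Has Approximation Threshold Θ(m log m) Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** MINIMUM SUBSTRING COVER asks for a lightest set of substrings from which each of $n$ given strings, of length at most $m$, can be assembled using at most $\ell$ factors. For general weights, Hermelin, Rawitz, Rizzi and Vialette proved an approximation ratio of $O(m^2)$ and a hardness factor of $\Omega(m)$. We improve both bounds to the same order. For all $\ell$ and all nonnegative weights, we give a randomized algorithm with ratio $O(\min\{m\log m,\ m+\log n\})$ and expected polynomial running time. For fixed $m$, the ratio $O(m\log m)$ is attained deterministically. Conversely, with general weights and an unbounded alphabet, approximation within some factor $\Omega(m\log m)$ is **NP**-hard for every sufficiently large fixed $m$ and every $\ell\ge3$, including $\ell=\infty$.

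## 1 Introduction

The difficulty of a covering problem is often governed by the number of ways in which a single demand can be met. For vertex cover in hypergraphs with edges of size $k\ge3$, rounding a linear program (LP) gives ratio $k$ [12], while ratio $k-1-\varepsilon$ is **NP**-hard [7]. When the demands are strings and the covering elements are their substrings, the right count is less clear. A string of length $m$ may have quadratically many substrings, but they overlap heavily, and each one determines all the substrings inside it. This paper determines how much an approximation algorithm can gain from that structure.

For a set of strings $S$, write $\mathcal C(S)$ for the set of nonempty contiguous substrings of its members. A set $C\subseteq\mathcal C(S)$ *$\ell$-covers* a string $s$ if $s$ is a concatenation of at most $\ell$ members of $C$, with repetitions allowed.

> MINIMUM SUBSTRING COVER
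>
> *Instance:* Nonempty strings forming a set $S$, weights $w:\mathcal C(S)\to\mathbb Q_{\ge0}$, and a bound $\ell\in\{2,3,\dots\}\cup\{\infty\}$.
>
> *Solution:* A set $C\subseteq\mathcal C(S)$ that $\ell$-covers every member of $S$.
>
> *Measure:* $w(C)=\sum_{c\in C}w(c)$.

*Example 1.* Let $S=\{\texttt{abc},\texttt{cab},\texttt{abab}\}$. Then $\{\texttt{ab},\texttt c\}$ is a 2-cover, whereas $\{\texttt a,\texttt b,\texttt c\}$ is a 4-cover but not a 3-cover.

We put $n=|S|$ and $m=\max_{s\in S}|s|$, and denote the optimal weight by OPT. Logarithms are binary, and $[k]=\{1,\dots,k\}$.

The unweighted problem appears in the work of Néraud [13] on elementary sets of words and of Bodlaender *et al.* [4] on computational biology. Its approximability was studied by Hermelin, Rawitz, Rizzi and Vialette [11], whose paper is the closest to ours. They proved **NP**-hardness within $\lfloor m/2\rfloor-1-\varepsilon$ and within some factor $\Omega(\log n)$. Their local-ratio algorithms have ratio $\binom{m+1}2-1$ in general, $m-1$ for $\ell=2$, and $m$ for $\ell=\infty$ when no string is lighter than a prefix or suffix of it. For constant $\ell$ they also obtained ratio $O(\log n\cdot m^{(\ell-1)^2/\ell})$ by LP rounding. Canzar *et al.* [5] later developed exact methods based on a flow formulation. We know of no subsequent improvement in the dependence on $m$.

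We show that the correct order for general weights is $m\log m$. Section 2 proves hardness within $\Omega(m\log m)$ for every sufficiently large fixed $m$ and every $\ell\ge3$. Since ratio $m-1$ is attainable for $\ell=2$, the restriction on $\ell$ is necessary unless **P** = **NP**. Like the linear lower bound in [11], ours uses general weights and an unbounded alphabet.

Section 3 develops three lemmas on sampling substrings. Section 4 uses them to obtain ratio $O(\min\{m\log m,\ m+\log n\})$ for all $\ell$ and all weights. The algorithm is randomized, but only its running time is left to chance. For fixed $m$, we obtain ratio $O(m\log m)$ deterministically. This improves the general local-ratio bound of [11]. It also improves their LP bound for every $\ell\ge3$, where the factor $m^{(\ell-1)^2/\ell}$ alone is at least $m^{4/3}$.

Several tools come from earlier work. The outer part of our reduction follows the long-code construction and decoding of Dinur, Guruswami, Khot and Regev [7]. Our LP, and the use of a failed rounding to find a violated constraint, follow the antispanner method of Berman *et al.* [3], which Dinitz, Koranteng and Nazari [6] adapted to hop bounds. We handle weights by bounding the probability that each individual element is needed to repair a sample, as in Varadarajan's quasi-uniform sampling [18]. Other borrowed ideas are credited where they are used.

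## 2 Approximation Lower Bounds

The reduction in [11] offers $\Theta(m)$ ways to cover each string. To offer more, we must use substrings that contain one another. This may help a cover, since its decision about a long substring can take all the shorter ones inside it into account. We therefore begin with a gadget in which this information is of little use.

Fix $m\ge39$, and let $W=2^D$ be the largest power of two with $8W+7\le m$. Consider the bipartite graph with *rows* $1,\dots,W$, *columns* $1,\dots,W$, and edge set
$$E=\{(i,j): i+j=W+2-2^h\text{ for some }h\in\{0,\dots,D\}\}.$$
Such power-of-two patterns are familiar from the extremal theory of 0–1 matrices [8, 16]. The number of edges is
$$r=\sum_{h=0}^D(W+1-2^h)=(D-1)W+D+2=\Theta(m\log m).$$
The *cone* of an edge $(i,j)$ consists of the edges $(i',j')$ with $i'\le i$ and $j'\le j$.

*Example 2.* For $W=4$, the edges are the eight pairs with $i+j\in\{2,4,5\}$, and the graph contains a 6-cycle. The cone of $(3,2)$ is the path formed by $(1,1),(3,1),(3,2),(2,2)$.

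**Lemma 1.** *Every cone is a forest.*

*Proof.* Consider the cone of $(i,j)$, where $i+j=W+2-2^{h_0}$. Give row $i'\le i$ the value $i-i'$ and column $j'\le j$ the value $j-j'$. The values at the ends of an edge of the cone sum to $2^h-2^{h_0}$ for some $h\ge h_0$. Of any two distinct numbers of this form, the larger exceeds twice the smaller.

Suppose there is a cycle, and take a vertex of maximum value $x$ on it. Its neighbors on the cycle have distinct values $x'<x''\le x$. Then $2x\ge x+x''>2(x+x')\ge2x$, a contradiction. $\square$

Next we give each edge a sign that can be read only by combining data from its row and its column. Enumerate $E$ as $e_1,\dots,e_r$, and define recursively
$$Q_t=2^{\,r2^r|\Omega_1|\cdots|\Omega_{t-1}|},\qquad N_t=4r^2Q_t,\qquad \Omega_t=[N_t]\times\{0,1\}^{N_t}.$$
These depend on $m$ alone. A *setting* $\omega\in\Omega=\Omega_1\times\dots\times\Omega_r$ assigns to each edge $e$ an index $\alpha_e$ and a bit vector $\beta_e$. The *sign* of $e$ is $\sigma_e(\omega)=\beta_e(\alpha_e)$.

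A function of $\omega$ is *local to* $f=(i,j)$ if it depends only on the indices of edges in rows $1,\dots,i$ and the vectors of edges in columns $1,\dots,j$. For the next two lemmas, fix a function $P_f:\Omega\to\{0,1\}$ local to $f$ for each $f\in E$, and put
$$\eta=\mathbf E_\omega\sum_{f\in E}P_f(\omega).$$
Random choices are uniform unless stated otherwise. The first lemma uses a pigeonhole argument over rapidly growing ranges, in the manner of Shelah's proof of the Hales–Jewett theorem [15].

**Lemma 2.** *For each $\sigma\in\{0,1\}^E$ one can choose a setting $\omega(\sigma)$ with sign vector $\sigma$, so that*

1. *$P_f(\omega(\sigma))$ depends only on the signs in the cone of $f$, and*
2. *$\mathbf E_\sigma\sum_fP_f(\omega(\sigma))\le2\eta$.*

*Proof.* For $t=r,r-1,\dots,1$ we choose a vector $\beta_t$ and indices $\alpha_t^0,\alpha_t^1$ with $\beta_t(\alpha_t^0)=0$ and $\beta_t(\alpha_t^1)=1$. Coordinate $t$ of $\omega(\sigma)$ will be $(\alpha_t^b,\beta_t)$, where $b=\sigma_{e_t}$.

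Suppose these choices have been made for all coordinates after $t$. Call a setting *available* if each of those coordinates has one of its two chosen values. Let $\Phi_t$ be the average of $\sum_fP_f$ over available settings, so that $\Phi_r=\eta$. Let $\Phi_t(\alpha,\beta)$ be the same average with coordinate $t$ fixed to $(\alpha,\beta)$.

If the column of $f$ is smaller than that of $e_t$, then $P_f$ ignores the vector of $e_t$. Declare two indices in $[N_t]$ equivalent if exchanging them in coordinate $t$ changes none of these functions, in any available setting. The class of an index is determined by at most $r2^r|\Omega_1|\cdots|\Omega_{t-1}|$ bits. Hence there are at most $Q_t$ classes.

For each vector $\beta$, match as many indices as possible in pairs $(\alpha^0,\alpha^1)$ of equivalent indices with $\beta(\alpha^0)=0$ and $\beta(\alpha^1)=1$. A class $K$ is left with $|\sum_{\alpha\in K}(-1)^{\beta(\alpha)}|$ unmatched indices. For random $\beta$, this has expectation at most $\sqrt{|K|}$. By Cauchy–Schwarz, the expected total number of unmatched indices is at most $\sqrt{Q_tN_t}=N_t/(2r)$.

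Among all vectors and their matched pairs, choose $(\beta_t,\alpha_t^0,\alpha_t^1)$ to minimize
$$\Phi_{t-1}=\tfrac12\bigl(\Phi_t(\alpha_t^0,\beta_t)+\Phi_t(\alpha_t^1,\beta_t)\bigr).$$
Counting only the contribution of matched indices gives $\Phi_t\ge(1-\frac1{2r})\Phi_{t-1}$. Thus $\Phi_0\le(1-\frac1{2r})^{-r}\eta\le2\eta$, which is the second assertion.

For the first, let $e_t$ lie outside the cone of $f$. Flipping its sign only exchanges $\alpha_t^0$ and $\alpha_t^1$. If the row of $e_t$ exceeds that of $f$, then $P_f$ ignores this index. Otherwise the column of $e_t$ exceeds that of $f$, and $P_f$ is unchanged because the two indices are equivalent. $\square$

A *coloring* $\gamma$ gives a bit $\gamma_i$ to each row $i$ and a bit $\gamma'_j$ to each column $j$. A setting and a coloring determine the set of *open* edges
$$H(\omega,\gamma)=\{(i,j)\in E:\ \sigma_{(i,j)}(\omega)=\gamma_i\oplus\gamma'_j\}.$$

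**Lemma 3.** *There are $\omega$ and $\gamma$ such that $|H(\omega,\gamma)|\ge r-4\eta$ and $P_f(\omega)=0$ for every open edge $f$.*

*Proof.* Let $\chi_f(\sigma)$ be the maximum of $P_f(\omega(\sigma))$ over the two values of $\sigma_f$, with the other signs fixed. By Lemma 2, $\chi_f$ depends only on the signs of the edges other than $f$ in the cone of $f$. Moreover, $\mathbf E_\sigma\sum_f\chi_f(\sigma)\le4\eta$.

Given $\gamma$, define a sign vector $\sigma^\gamma$, in order of increasing $i+j$, by
$$\sigma^\gamma_f=\gamma_i\oplus\gamma'_j\oplus\chi_f(\sigma^\gamma),\qquad f=(i,j).$$
Choose $\gamma$ at random and fix a cone. By Lemma 1, the bits $\gamma_i\oplus\gamma'_j$ on its edges are independent and uniform. The cone contains the cones of all its edges, so the recursion maps these bits bijectively to the signs on the cone. Those signs are therefore uniform too.

It follows that $\mathbf E_\gamma\,\chi_f(\sigma^\gamma)=\mathbf E_\sigma\,\chi_f(\sigma)$ for every $f$. Choose $\gamma$ with $\sum_f\chi_f(\sigma^\gamma)\le4\eta$, and let $\omega=\omega(\sigma^\gamma)$. An edge $f$ is open exactly when $\chi_f(\sigma^\gamma)=0$, and in that case $P_f(\omega)=0$. $\square$

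We also need a bound on intersecting families. It is an explicit form of a special case of [7, Lemma 2.5], and we include a proof.

**Lemma 4.** *Let $H\subseteq E$ satisfy $|H|\ge3r/4$, and let $Y$ contain at least a $2^{-r-1}$ fraction of $E^q$. Then there are $y_1,y_2\in Y$ for which at most $2r+2$ coordinates $k$ have both $y_1(k)\notin H$ and $y_2(k)\notin H$.*

*Proof.* Put $p=|H|/r$, and let $\nu$ be the distribution on $\{0,1\}^q$ whose bits are independently 1 with probability $p$. We claim that if each vector of $\mathcal A$ has at least $d$ zeros in common with each vector of $\mathcal B$, then $\nu(\mathcal A)\nu(\mathcal B)\le2^{-d}$. The lemma follows by taking both families to be the indicator vectors of the sets $y^{-1}(H)$ for $y\in Y$.

We use induction on $q$. The cases $q=0$ and $d=0$ are immediate. Let $a_0,a_1$ and $b_0,b_1$ be the measures of the sections of $\mathcal A$ and $\mathcal B$ obtained by fixing the last bit. By induction, $a_0b_0\le2^{1-d}$, and the other three products $a_ib_j$ are at most $2^{-d}$. If also $a_0b_0\le2^{-d}$, we are done.

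Otherwise $a_0b_0=\kappa2^{-d}$ with $1<\kappa\le2$, and $a_1b_1=(a_0b_1)(a_1b_0)/(a_0b_0)\le2^{-d}/\kappa$. Since $p\ge3/4$,
$$2^d\nu(\mathcal A)\nu(\mathcal B)\le(1-p)^2\kappa+2p(1-p)+\frac{p^2}\kappa=1+(\kappa-1)\Bigl((1-p)^2-\frac{p^2}\kappa\Bigr)\le1.\qquad\square$$

We reduce from LABEL COVER. An instance is a biregular bipartite graph with sides $U,V$, together with a *constraint* $\pi_{uv}:[q]\to[q]$ for each edge $uv$. A labeling $\lambda:U\cup V\to[q]$ satisfies this constraint if $\pi_{uv}(\lambda(u))=\lambda(v)$. The PCP theorem and parallel repetition [1, 2, 14] give the following statement (see [7, Theorem 3.1]). For every $\delta>0$ there is a constant $q$ for which it is **NP**-hard to distinguish instances where some labeling satisfies all constraints from instances where every labeling satisfies at most a $\delta$ fraction. We take
$$g=2r+2,\qquad\delta=\frac1{4g^2r^g}.$$

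For $u\in U$, $y\in E^q$ and $\omega\in\Omega$, define the *block*
$$B(u,y,\omega)=\diamond\,a_W\cdots\diamond a_2\diamond a_1\ \langle u,y\rangle\ b_1\diamond b_2\diamond\cdots b_W\,\diamond.$$
Here $\diamond$ is a padding letter and $\langle u,y\rangle$ is a single letter. The letter $a_i$ records $i$ and the indices of the edges in row $i$. The letter $b_j$ records $j$ and the vectors of the edges in column $j$. Letters of different kinds are distinct.

For $f=(i,j)\in E$ and bits $\xi,\zeta$, the block has a substring
$$\diamond^{\xi}a_i\cdots\langle u,y\rangle\cdots b_j\diamond^{\zeta}.$$
The two such substrings with $\xi\oplus\zeta=\sigma_f(\omega)$ are the *$f$-words* of the block. An $f$-word determines $u$, $y$, $f$ and the sign of $f$. It is therefore an $f$-word of every block in which it occurs.

Now consider a tuple $\theta$ consisting of a constraint $\pi_{uv}$, a vector $z\in[r]^q$, and two triples $(y_1,\omega_1,\gamma^1)$ and $(y_2,\omega_2,\gamma^2)$. Each triple consists of a vector in $E^q$, a setting and a coloring. Call $\theta$ *admissible* if for every $k\in[q]$,
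$$z(\pi_{uv}(k))=1\quad\text{or}\quad y_1(k)\in H(\omega_1,\gamma^1)\quad\text{or}\quad y_2(k)\in H(\omega_2,\gamma^2).\tag{1}$$
For each admissible $\theta$, the set $S$ contains the string
$$s_\theta=\ \vdash_\theta\ \langle v,z\rangle\ \#\ B(u,y_1,\omega_1)\ \#\ B(u,y_2,\omega_2)\ \dashv_\theta,$$
where $\langle v,z\rangle$ is a single letter and the two end letters are private to $\theta$. Its length is $8W+7$, which we raise to $m$ by repeating the first $\#$.

The *entries* of $s_\theta$ are the position just before $\langle v,z\rangle$ and, in each block, the starting positions of the strings $\diamond^{\gamma_i}a_i$ for $i\in[W]$. Here $\gamma$ is the coloring belonging to that block. The *exits* are the position just after $\langle v,z\rangle$ and, in each block, the ending positions of the strings $b_j\diamond^{\gamma'_j}$ for $j\in[W]$. The weights are as follows.

- A prefix of $s_\theta$ ending at an entry, or a suffix starting at an exit, is *free* and has weight 0.
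- A letter $\langle v,z\rangle$ has weight $1/(|V|r^q)$.
- An $f$-word has as its weight the probability of obtaining it by choosing $u,y,\omega,f$ independently at random, and then choosing one of the two $f$-words of $B(u,y,\omega)$ at random.
- Every other substring has weight 1.

Substrings of the second and third kinds are *priced*. Since $m$ is fixed, the construction takes polynomial time.

Consider a factorization of $s_\theta$ into free and priced substrings. It must begin with a free prefix and end with a free suffix. A priced substring starts just before $\langle v,z\rangle$ or in the left half of a block. It ends just after $\langle v,z\rangle$ or in the right half of a block. The separators make these two sets of positions disjoint, and they contain the entries and the exits respectively. Hence the factorization has exactly three factors, and the middle one runs from an entry to an exit. This gives the following description.

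> $(*)$ The possible middle factors are $\langle v,z\rangle$ and, in each of the two blocks, one $f$-word for each open edge $f$.

**Lemma 5.** *If some labeling satisfies all constraints, then $S$ has a 3-cover of weight at most $2/r$.*

*Proof.* Let $\lambda$ be such a labeling. From $\mathcal C(S)$ take all free substrings, all letters $\langle v,z\rangle$ with $z(\lambda(v))=1$, and all $f$-words whose letter $\langle u,y\rangle$ satisfies $y(\lambda(u))=f$. The last two groups weigh at most $1/r$ each. Applying (1) with $k=\lambda(u)$ shows that one of the middle factors in $(*)$ has been taken for every $s_\theta$. $\square$

**Lemma 6.** *If $S$ has an $\infty$-cover $C$ of weight at most $1/128$, then some labeling satisfies more than a $\delta$ fraction of the constraints.*

*Proof.* The cover contains only free and priced substrings. Let $\rho(u,y)$ be the probability, conditioned on $u$ and $y$, that the experiment defining the weights produces a member of $C$. Call $u\in U$ *cheap* if $\mathbf E_y\,\rho(u,y)\le1/64$. Call $v\in V$ *cheap* if $\langle v,z\rangle\in C$ for at most half of all $z$. By biregularity and Markov's inequality, the fraction of constraints with an endpoint that is not cheap is at most $64w(C)\le1/2$.

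Fix a cheap $u$. At least half of all $y$ satisfy $\rho(u,y)\le1/32$. For such a $y$, let $P_f(\omega)$ indicate that $C$ contains an $f$-word of $B(u,y,\omega)$. This function is local to $f$, and $\eta\le2r\rho(u,y)\le r/16$. Lemma 3 gives a setting and a coloring with at least $3r/4$ open edges, such that $C$ contains no $f$-word of the block for any open $f$.

There are at most $2^r$ possible sets of open edges. Hence one set $H$ is obtained for at least a $2^{-r-1}$ fraction of all $y$. By Lemma 4, there are $y_1,y_2$ among these for which
$$K_u=\{k\in[q]:y_1(k)\notin H\text{ and }y_2(k)\notin H\}$$
has at most $g$ elements.

Let $v$ be a neighbor of $u$, and let $z$ equal 1 throughout $\pi_{uv}(K_u)$. Together with $y_1,y_2$ and their settings and colorings, this gives an admissible tuple. The cover contains none of the middle factors in its two blocks, so $(*)$ forces $\langle v,z\rangle\in C$.

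Now fix a cheap $v$, and consider the sets $\pi_{uv}(K_u)$ for its cheap neighbors $u$. None is empty, since otherwise $C$ would contain every letter $\langle v,z\rangle$. If $r^g$ of these sets were pairwise disjoint, the fraction of $z$ with $\langle v,z\rangle\notin C$ would be at most $(1-r^{-g})^{r^g}<1/2$, contradicting cheapness. So the union $K_v$ of a maximal disjoint subfamily has size at most $gr^g$ and meets all of these sets.

Label each cheap $u$ by a random member of $K_u$, and each cheap $v$ by a random member of $K_v$, independently. Use arbitrary labels for the other vertices and when the set is empty. A constraint with two cheap endpoints is satisfied with probability at least $1/(g^2r^g)$. The expected satisfied fraction is therefore at least $1/(2g^2r^g)>\delta$. $\square$

For every $\ell\ge3$, Lemmas 5 and 6 make it **NP**-hard to distinguish $\mathrm{OPT}\le2/r$ from $\mathrm{OPT}>1/128$. The gap is $r/256$, which proves the lower bound.

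**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for every sufficiently large fixed $m$ and every $\ell\in\{3,4,\dots\}\cup\{\infty\}$, MINIMUM SUBSTRING COVER with general weights over an unbounded alphabet is **NP**-hard to approximate within $c_0\,m\log m$.*

Zero weights are not essential. Giving the free substrings positive weights with total at most $1/r$ changes only the constant.

## 3 Sampling Substrings

Our algorithm samples substrings and then repairs the sample. To obtain a ratio independent of $n$, we cannot take a union bound over the input strings. Instead, each substring $c$ added during the repair will be justified by an unlikely event involving only the substrings of $c$. This section supplies those events.

A *table* is a rectangular array in which each cell is empty or holds a string, and no string appears twice in one row. A string may appear in several rows. The rows and columns are the *lines* of the table. Given a linear order on all the lines together, a nonempty cell is *forward* if its row precedes its column. The set of strings in forward cells is the *trace* of the order.

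A table with $k$ lines has $k!$ orders, and a union bound over them would cost an extra logarithmic factor. The following count avoids this loss. It extends, to repeated labels, the classical fact that an acyclic orientation of a graph is determined by its indegrees.

**Lemma 7.** *In a table with $k$ lines, there is an injection that assigns to each trace $T$ a vector in $\mathbb Z_{\ge0}^k$ whose coordinates sum to $2|T|$.*

*Proof.* Number the lines, and represent each trace by the lexicographically first order producing it. For each string in the trace, call its forward cell in the earliest row its *leading cell*. Assign to the trace the vector counting the leading cells in each line. Its coordinates sum to $2|T|$.

Suppose two distinct representative orders have the same vector. Let $\Pi$ be their longest common prefix. Name them so that the line $o$ following $\Pi$ in the first order has a smaller number than the line following $\Pi$ in the second. In the second order, move $o$ to the place immediately after $\Pi$. We show that the trace is unchanged, contradicting lexicographic minimality. Note that the forward cells and the leading cells in the rows of $\Pi$ are the same in the two original orders.

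Suppose $o$ is a column. In the first order, all its leading cells lie in rows of $\Pi$. Since the counts agree, this also holds in the second order. The move creates no forward cell, and destroys only forward cells of column $o$ in rows outside $\Pi$. Thus all leading cells survive.

Suppose $o$ is a row. Let $N$ be the set of strings that appear in row $o$ in columns outside $\Pi$, and that appear in no forward cell of a row of $\Pi$. In the first order, row $o$ has $|N|$ leading cells. In the second, the strings in its leading cells form a subset of $N$, and hence all of $N$. The move destroys no forward cell. Each forward cell it creates holds a string from $N$ or from a forward cell of a row of $\Pi$. Again the trace is unchanged. $\square$

Let $R$ contain each string $c\in\mathcal C(S)$ independently with probability $p_c$, and write $p(T)=\sum_{c\in T}p_c$. The next proof uses the double-sampling argument of Vapnik and Chervonenkis [17] and Haussler and Welzl [10].

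**Lemma 8.** *Fix a table over $\mathcal C(S)$ with $k\ge1$ lines, and let $h\ge0$. With probability at least $1-2^{-h}$, every trace $T$ disjoint from $R$ satisfies $p(T)<12k+4h+4$.*

*Proof.* Put $\tau=12k+4h+4$, and let $R'$ be an independent copy of $R$. For a fixed $T$ with $p(T)\ge\tau$, Chebyshev's inequality gives
$$\Pr[\,|T\cap R'|<\tau/2\,]\le4/p(T)\le1/2.$$
So the failure probability is at most twice the probability that some trace avoids $R$ and has at least $\tau/2$ members in $R'$.

Condition on $R\cup R'$, and erase all other strings from the table. The remaining strings belong to $R$ independently, each with probability $1/(2-p_c)\ge1/2$. A trace $T$ of the reduced table therefore avoids $R$ with probability at most $2^{-|T|}$. Summing over its traces and applying Lemma 7,
$$\sum_{T:\,|T|\ge\tau/2}2^{-|T|}\le2^{-\tau/4}\sum_T2^{-|T|/2}\le2^{-\tau/4}\Bigl(\sum_{j\ge0}2^{-j/4}\Bigr)^k\le2^{3k-\tau/4}=2^{-h-1}.\qquad\square$$

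We apply this to the following tables. For $1\le a,b\le|c|$, the *$(a,b)$-corner* of a string $c$ has rows $0,\dots,a-1$ and columns $0,\dots,b-1$. Its cell $(i,j)$ holds $c$ with the first $i$ and last $j$ letters deleted, and is empty if $i+j\ge|c|$.

Number the positions of a string $s$ by $0,\dots,|s|$. An *arc* is a pair of positions $i<j$, and its *word* $s(i,j)$ is the substring between them. We identify the rows of the $(a,b)$-corner of $s(i,j)$ with positions $i,\dots,i+a-1$, and its columns with positions $j,j-1,\dots,j-b+1$. Its nonempty cells are then arcs of $s$, each holding its own word. We call this a *corner of the arc* $(i,j)$.

From now on, let $L=\lceil\log(m+1)\rceil$.

**Lemma 9.** *Let $F$ be a nonempty set of arcs of $s\in S$. In polynomial time one can find at most $m$ corners of arcs in $F$ that together contain every arc of $F$ and have at most $2mL$ lines in total.*

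*Proof.* List the arcs of $F$ that are maximal under interval inclusion as $(i_1,j_1),\dots,(i_t,j_t)$, with both coordinates strictly increasing. Then $t\le m$. Put $j_0=0$ and $i_{t+1}=|s|$. Build a balanced binary search tree on $[t]$, with at most $L$ levels.

For a node $h$ whose subtree is the interval $[h^-,h^+]$, take the corner of $(i_h,j_h)$ with row set and column set
$$I_h=\bigl[i_h,\ \min\{j_h,i_{h^++1}\}\bigr),\qquad J_h=\bigl(\max\{i_h,j_{h^--1}\},\ j_h\bigr].$$
Both sets are nonempty. On any one level, the sets $I_h$ are disjoint subsets of $[0,|s|)$, and the sets $J_h$ are disjoint subsets of $(0,|s|]$. This bounds the total number of lines by $2mL$.

Let $(i,j)\in F$. The indices $h$ with $i_h\le i$ and $j\le j_h$ form a nonempty set $X$. Choose $h\in X$ closest to the root. If $h^+<t$, then $h^++1$ is a proper ancestor of $h$, so it is not in $X$. As $j\le j_h<j_{h^++1}$, this forces $i<i_{h^++1}$. The same inequality is trivial if $h^+=t$. Symmetrically, $j>j_{h^--1}$. Together with $i_h\le i<j\le j_h$, these give $(i,j)\in I_h\times J_h$. $\square$

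## 4 Linear Program Rounding

We may assume $\ell\le m$, since no factorization has more than $m$ factors. A *potential* for $s\in S$ is a map $d:\{0,\dots,|s|\}\to\{0,\dots,\ell+1\}$ with $d(0)=0$ and $d(|s|)=\ell+1$. An arc $(i,j)$ is *steep* if $d(j)\ge d(i)+2$. Let $T(s,d)$ be the set of words of steep arcs.

Every factorization of $s$ into at most $\ell$ factors uses a steep arc. Hence the following program is a relaxation of the problem:
$$
\begin{aligned}
\min\quad&w\cdot x=\sum_{c\in\mathcal C(S)}w(c)\,x_c\\
\text{s.t.}\quad&\sum_{c\in T(s,d)}x_c\ge1&&\text{for all }s\in S\text{ and all potentials }d\text{ for }s,\\
&0\le x_c\le1&&\text{for all }c\in\mathcal C(S).
\end{aligned}\tag{LP}
$$
A word is counted once in a constraint, however often it occurs in $s$. We write $x(T)=\sum_{c\in T}x_c$.

Two observations connect this program with Section 3. First, suppose $C$ does not $\ell$-cover $s$. Let $d_C(j)$ be the least number of members of $C$ needed to form the prefix of $s$ of length $j$, truncated at $\ell+1$. If the prefix cannot be formed, its value is also $\ell+1$. Breadth-first search computes this potential. Every arc $(i,j)$ with its word in $C$ has $d_C(j)\le d_C(i)+1$, so
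$$T(s,d_C)\cap C=\emptyset.\tag{2}$$

Second, the words of the steep arcs in any corner form a trace of that corner. Indeed, it suffices to order the lines by giving the row at position $i$ the key $d(i)+3/2$ and the column at position $j$ the key $d(j)$.

Let $x\in[0,1]^{\mathcal C(S)}$ be a rational vector, not necessarily feasible. Put
$$\mu=88mL,\qquad p_c=\min\{1,\mu x_c\},$$
and sample $R$ with these probabilities. Every $c\notin R$ then has $p_c=\mu x_c$.

Call $c$ *heavy* if $x_c\ge1/(2m^2)$. Call $c$ *bad* if, for some $a$ and $b$, its $(a,b)$-corner has a trace $T$ disjoint from $R$ with
$$p(T)\ge12(a+b)+16L+4.\tag{3}$$
Let $R^+$ consist of $R$ and all substrings that are both heavy and bad.

**Lemma 10.** $\mathbf E[w(R^+)]\le90mL\,(w\cdot x)$.

*Proof.* A substring has at most $m^2$ corners. By Lemma 8 with $h=4L$, it is bad with probability at most $m^22^{-4L}\le m^{-2}$. For heavy $c$, this is at most $2x_c$. Therefore $\Pr[c\in R^+]\le(\mu+2)x_c\le90mL\,x_c$ for every $c$. $\square$

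The algorithm in Figure 1 does not need to recognize all bad substrings. It adds one only after an uncovered string has supplied a witness.

> **Algorithm** ROUND$(S,\ell,x)$
>
> 1. Sample $R$, and set $C\leftarrow R$.
> 2. If $C$ is an $\ell$-cover of $S$, return $C$.
> 3. Choose $s\in S$ not $\ell$-covered by $C$, and compute $d=d_C$.
> 4. If $x(T(s,d))<1$, return this violated constraint.
> 5. Apply Lemma 9 to the set $F$ of steep arcs of $s$ whose words are heavy.
> 6. Among the resulting corners, find one in which the set $T$ of words of steep arcs satisfies (3).
> 7. Add to $C$ the word of the arc of $F$ to which this corner belongs, and go to Line 2.

**Fig. 1.** Sampling followed by repairs.

**Lemma 11.** *Algorithm ROUND ends after polynomially many steps following the sampling. It returns either a constraint of (LP) violated by $x$, or an $\ell$-cover contained in $R^+$.*

*Proof.* Suppose Line 5 is reached, so that $x(T(s,d))\ge1$. The string $s$ has at most $m^2$ substrings, so those that are not heavy contribute less than $1/2$. The set $T_F$ of words of arcs in $F$ thus has $x(T_F)>1/2$. By (2), it avoids $C\supseteq R$. Hence
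$$p(T_F)=\mu\,x(T_F)>44mL.$$

Every word of $T_F$ belongs to the set $T$ of at least one corner from Line 5. By Lemma 9, the right-hand sides of (3), summed over these corners, are at most
$$12\cdot2mL+m(16L+4)\le44mL.$$
So Line 6 finds a corner. Its set $T$ is a trace, and is disjoint from $R$ by (2). The word added in Line 7 is therefore bad. It is heavy by the definition of $F$, and it was not in $C$ by (2).

Each iteration takes polynomial time and adds a new member of $R^+$. There are at most $|\mathcal C(S)|\le nm^2$ such additions. $\square$

Although (LP) has exponentially many constraints, a procedure of this kind is enough to obtain an approximation, as in [3].

**Lemma 12.** *Suppose a randomized procedure runs in expected polynomial time and, for every rational $x\in[0,1]^{\mathcal C(S)}$, returns with probability at least $1/2$ either a violated constraint of (LP) or an $\ell$-cover of weight at most $A\,(w\cdot x)$, where $A$ is a known bound. Then an $\ell$-cover of weight at most $2A\cdot\mathrm{OPT}$ can be found in expected polynomial time.*

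*Proof.* Both outcomes can be checked, so we repeat the procedure until one occurs. For a budget $\Lambda$, consider the polytope defined by the constraints of (LP) and $w\cdot x\le\Lambda$. Each inequality has polynomial encoding length. With polynomially many calls to a separation oracle, the ellipsoid method therefore either reaches a point accepted by the oracle or establishes that the polytope is empty [9].

At a queried point $x$, first check the box constraints and the budget. If they hold, run the procedure. A violated constraint is passed to the ellipsoid method. A cover has weight at most $A\Lambda$, and we stop and output it. No point is ever accepted, so we either obtain such a cover or establish emptiness. The latter is impossible when $\Lambda\ge\mathrm{OPT}$.

Try $\Lambda=0$, and then $w_{\min},2w_{\min},4w_{\min},\dots$, where $w_{\min}$ is the least positive weight. After polynomially many budgets we stop with $\Lambda\le2\,\mathrm{OPT}$. $\square$

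By Lemmas 10 and 11 and Markov's inequality, ROUND meets the hypothesis of Lemma 12 with $A=180mL$. When $n$ is not too large, a lower sampling rate works without repairs.

**Lemma 13.** *The hypothesis of Lemma 12 can be met with $A=O(m+\log n)$.*

*Proof.* Put $h=\lceil\log(4n)\rceil$ and $\mu'=24m+4h+4$. Sample $R$ with probabilities $p_c=\min\{1,\mu'x_c\}$. Apply Lemma 8 to the $(|s|,|s|)$-corner of each $s\in S$. With probability at least $3/4$, every trace $T$ of these tables that avoids $R$ has $\mu'x(T)=p(T)<\mu'$. Also, $w(R)\le4\mu'(w\cdot x)$ with probability at least $3/4$.

Suppose both events hold. If $R$ is an $\ell$-cover, return it. Otherwise take an uncovered string $s$. The set $T(s,d_R)$ is a trace of its table and avoids $R$. Hence $x(T(s,d_R))<1$, and we return this constraint. Thus $A=4\mu'$ suffices. $\square$

Finally, randomness can be removed when the string length is fixed, which is the setting of Theorem 1.

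**Lemma 14.** *For each fixed $m$, an $\ell$-cover of weight at most $90mL\cdot\mathrm{OPT}$ can be found in deterministic polynomial time.*

*Proof.* Program (LP) has at most $n(m+2)^m$ covering constraints, so we can compute an optimal solution $x$. Whether $c\in R^+$ depends only on the sampling decisions for the at most $m^2$ substrings of $c$. We can therefore compute $\mathbf E[w(R^+)]$ exactly in polynomial time, conditioned on any set of decisions.

Fix the decisions one at a time, always choosing an outcome of positive probability that does not increase this expectation. By Lemma 10, the resulting $R$ has $w(R^+)\le90mL\cdot\mathrm{OPT}$. Run ROUND with this $R$. Since $x$ is feasible, Lemma 11 yields an $\ell$-cover contained in $R^+$. $\square$

Lemmas 10–14 give the upper bounds, and Theorem 1 shows that their dependence on $m$ alone is optimal.

**Theorem 2.** *For all $\ell$ and all nonnegative weights, MINIMUM SUBSTRING COVER admits*

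- *a randomized algorithm with expected polynomial running time whose output is always within a factor $O(\min\{m\log m,\ m+\log n\})$ of optimal, and*
- *for each fixed $m\ge2$, a deterministic polynomial-time algorithm with ratio $O(m\log m)$.*

*The constants in these ratios are absolute. Consequently, unless **P** = **NP**, for every $\ell\ge3$, including $\ell=\infty$, and all sufficiently large fixed $m$, the best polynomial-time approximation ratio for general weights over an unbounded alphabet is $\Theta(m\log m)$.*
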